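# The critical exponent for vanishing update probabilities in distributed fixed point computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borkar's distributed algorithm for an $\infty$-nonexpansive map on $R^d$, $d\ge2$, is studied when the minimum probability $\delta_n$ of updating a component decreases to zero. For a map with a fixed point, under standard conditions on the stepsizes $a(n)$ and the delays, it is shown to converge if $\sum a(n)\delta_n^{d-1}=\infty$. A linear example shows that the exponent cannot be lowered. For order-preserving maps and $d\ge3$, the exact exponent is $\lfloor (d-1)/2\rfloor$. The worst-case time for the associated o.d.e. to reach a small residual is determined up to factors depending only on $d$.

**Keywords.** Distributed algorithm; $\infty$-nonexpansive map; vanishing update probabilities; lower bounds; self-contracted sequences.

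## 1. Introduction

Dynamic programming equations and diagonally dominant linear systems lead to fixed point problems for maps $F:R^d\to R^d$ with

$$\|F(x)-F(y)\|\le\|x-y\|,\qquad \|x\|=\max_i|x_i|.$$

Borkar [3] proved that a distributed iteration with tapering stepsize approaches the fixed point set of such a map, provided every component keeps a fixed minimum chance of being updated. We ask how fast this chance may decay. The question arises whenever a scheduler follows its own priorities and gradually withdraws random exploration.

For contractions, the relative update frequencies are immaterial [2], and explicit rates are known [5]. For nonexpansive maps, the constant stepsize theory of [8] assumes bounded gaps between updates. The tapering stepsize theory of [1, 3], which builds on [4], assumes comparable frequencies. The proof in [3] uses compactness and gives no dependence on the minimum frequency.

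The closest quantitative result we know concerns linear consensus. Martin and Girard [6] allow reciprocal interaction weights among $d$ agents to become unbalanced, under a series condition with exponent $\lfloor d/2\rfloor$. They prove tightness for three agents and give numerical evidence for larger systems. Here we find the exact exponents for nonlinear nonexpansive maps, with examples in every dimension.

The rest of this section states the results. Section 2 constructs slowly decaying waves on a ring, and §3 turns them into a counterexample for the algorithm. Section 4 builds a family of Liapunov functions, from which §5 derives the matching upper bounds. Section 6 lists some special cases.

Let $I=\{1,\dots,d\}$, $f(x)=F(x)-x$ and $G=\{x\mid f(x)=0\}$. We assume $G\ne\emptyset$ throughout. Given a deterministic $X(0)$, the algorithm of [3] is

$$X_i(n+1)=X_i(n)+a(n)\big[F_i\big(X_1(n-\tau_{i1}(n)),\dots,X_d(n-\tau_{id}(n))\big)-X_i(n)\big]1\{i\in Y_n\}.\tag{1}$$

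The $Y_n$ are random nonempty subsets of $I$, and the $\tau_{ij}(n)\in\{0,\dots,n\}$ are random delays. The stepsizes $a(n)\in(0,1)$ always satisfy

$$1\ge a(n+1)/a(n)\to1,\qquad\sum a(n)=\infty,\qquad\sum a(n)^2<\infty.$$

Put $t(n)=\sum_{m<n}a(m)$, and let $\mathcal F_n$ be generated by the selections and delays before time $n$. Fix a nonincreasing sequence $\delta_n\in(0,1/d]$. Our assumptions are the following.

**(B1)** For some $N\ge1$, all $i$ and all $n\ge1$,
$$P(i\in Y_n\cup\dots\cup Y_{n+N-1}\mid\mathcal F_n)\ge\delta_n\quad\text{a.s.}$$

**(B2)** For all $i,j$,
$$\sum_n a(n)\,E\min\big(1,\ t(n)-t(n-\tau_{ij}(n))\big)<\infty.$$

Assumption (A1) of [3] implies (B1) with constant $\delta_n$. Its delay assumptions make the terms in (B2) of order $a(n)^{1+r}$, which is summable there; see the proof of [3, Lemma 3.2].

We treat two cases together.

- In the *general case*, $F$ is $\infty$-nonexpansive, $d\ge2$ and $k=d-1$.
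- In the *monotone case*, $F$ also preserves the componentwise order, $d\ge3$ and $k=\lfloor(d-1)/2\rfloor$.

**Theorem 1.1.** *In either case, suppose that*

$$\sum_n a(n)\,\delta_n^k\,(\log 1/\delta_n)^{k-1}<\infty.\tag{2}$$

*Then there are a linear $F$ and independent singletons $Y_n$, with $P(Y_n=\{i\})\ge\delta_n$ for all $i,n$, such that (1) without delays satisfies*
$$\inf_n\operatorname{dist}(X(n),G)>0\quad\text{a.s.}$$
*for Lebesgue-almost every $X(0)$. The map is a signed permutation in the general case and a permutation in the monotone case.*

**Theorem 1.2.** *In either case, suppose that* (B1) *and* (B2) *hold and*

$$\sum_n a(n)\,\delta_n^k=\infty.\tag{3}$$

*Then $X(n)$ converges a.s. to a point of $G$.*

Thus $k$ cannot be replaced in (3) by any smaller exponent. For $k=1$ the two conditions are complementary. For $k\ge2$ they differ by a logarithmic factor, and we leave the sequences between them undecided.

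The o.d.e. associated with (1) is

$$\dot x_i(t)=\lambda_i(t)f_i(x(t)),\qquad i\in I.\tag{4}$$

Call a measurable $\lambda(\cdot)$ *$\alpha$-thick* if $\alpha\le\lambda_i(t)\le1$ and $\sum_i\lambda_i(t)\ge1$. This covers the $\alpha$-thick trajectories of [3]. Our examples use probability vectors $\lambda(t)$, so they are thick in the sense of [3] too.

Let $T^*(\alpha,\varepsilon)$ be the supremum of the first time at which $\|f(x(t))\|\le\varepsilon$. The supremum is over all $\infty$-nonexpansive $F$, all $\alpha$-thick $\lambda$ and all $x(0)$ within distance $1$ of $G$. Below, $c_d$ and $C_d$ denote positive constants depending only on $d$.

**Theorem 1.3.** *For $d\ge2$, $0<\alpha\le1/d$ and $0<\varepsilon\le1/(4d)$,*

$$\frac{c_d}{\varepsilon\,\alpha^{d-1}}\le T^*(\alpha,\varepsilon)\le\frac{C_d}{\varepsilon\,\alpha^{d-1}}.$$

Two elementary facts will be used repeatedly. First, if $\Lambda$ is diagonal with entries in $[0,1]$, then $x\mapsto x+\Lambda f(x)$ is nonexpansive and fixes $G$. Hence balls centred in $G$ are invariant for (1) and (4). Second, $f$ is $2$-Lipschitz. So a solution of (4) in such a ball of radius $1$ satisfies

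$$x(t+h)=x(t)+\Lambda f(x(t))+e,\qquad \Lambda_i=\int_t^{t+h}\lambda_i,\qquad\|e\|\le2h^2.\tag{5}$$

## 2. An o.d.e. on a ring

The examples pass a value round a ring. While one component copies it quickly, the $k$ components behind it are updated slowly. An error has to cross all $k$ of them before it affects the copy.

Let $q:R\to R$ be odd, nondecreasing, $1$-Lipschitz and positive on $(0,\infty)$.

**Lemma 2.1.** *Let $x_j:[0,\infty)\to[-1,1]$, $j\in Z$, satisfy $\dot x_j=\lambda_j\,q(x_{j-1}-x_j)$ with $0\le\lambda_j\le1$, and let $x_j(0)=1$ for $-k<j\le0$. Let $T_j=0$ for $j\le0$ and $0<T_1<T_2<\cdots$. Suppose that for each $j\ge1$ there are $\sigma_j>0$ and $\eta_j\in(0,2)$ with*

$$\int_{T_i}^{T_j}\lambda_i\le\sigma_j\quad(j-k\le i<j),\qquad\int_{T_{j-1}}^{T_j}\lambda_j\ge\int_{\eta_j}^2\frac{dw}{q(w)}.$$

*Put $u_{j,0}=2$ and $u_{j,l}=\sigma_jq(u_{j,l-1})$. Then*

$$x_j(T_j)\ge c_j:=1-\sum_{i=1}^j(\eta_i+u_{i,k}).$$

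*Proof.* We use induction on $j$, with $c_i=1$ for $i\le0$. Write $c=c_{j-1}$. We claim that for $0\le l\le k$ and $i=j-k-1+l$,

$$x_i\ge c-u_{j,l}\quad\text{on }[T_i,T_j].$$

For $l=0$ this follows from $x_i\ge-1$. For $l\ge1$ we have $x_i(T_i)\ge c$. Whenever $x_i\le c$ on this interval, the claim for $l-1$ gives $\dot x_i\ge-\lambda_iq(u_{j,l-1})$. Integration proves the claim.

Taking $l=k$, we see that $w=c-u_{j,k}-x_j$ satisfies $w\le2$ and $\dot w\le-\lambda_jq(w)$ on $[T_{j-1},T_j]$. Hence $w(T_j)\le\eta_j$. □

Divide time into phases $[s_{p-1},s_p)$, $p\ge1$, with $s_p=0$ for $p\le0$. In each phase one component is *fast*, with rate $1-(d-1)\alpha(t)\ge1/2$. The others are *slow*, with rate $\alpha(t)$. We use two rings.

*The twisted ring* (general case). Extend the indices by $x_{j+d}=-x_j$ and $\lambda_{j+d}=\lambda_j$, and put

$$F_j(x)=x_j+q(x_{j-1}-x_j).$$

The difference $F_j(x)-F_j(y)$ is a convex combination of $x_j-y_j$ and $x_{j-1}-y_{j-1}$, so $F$ is nonexpansive. Also $G=\{0\}$. Start from $x_j=1$ for $-k\le j\le0$, and make $x_p$ fast in phase $p$. With $T_j=s_j$, the component $x_j$ is fast in the phase ending at $T_j$ and slow between $T_j$ and $T_{j+k}$.

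*The plain ring* (monotone case). Index $2k+1$ components modulo $2k+1$ and put $F_j(x)=x_{j-1}$. If $d$ is even, the remaining component is left unchanged by $F$ and starts at $0$. Then $G$ consists of the vectors that are constant on the ring. Start from $x_j=1$ for $-k\le j\le0$ and $x_j=-1$ for $1\le j\le k$. Make $x_{p(k+1)}$ fast in phase $p$.

Since $2(k+1)\equiv1$, the component $x_j$ is fast exactly in the phases $p\equiv2j\pmod{2k+1}$. With $T_j=s_{2j}$, it is again fast in the phase ending at $T_j$ and slow between $T_j$ and $T_{j+k}$. The same holds for the sequence $-x_{j+k}$ with $T_j=s_{2j-1}$. So Lemma 2.1 can be applied to both sequences.

**Lemma 2.2.** *Take either ring, with $q(w)=w$. Let $\alpha(\cdot)$ be positive and nonincreasing, and put*
$$J=\int_0^\infty\alpha(t)^k(\log1/\alpha(t))^{k-1}\,dt.$$
*If $\alpha(0)$ and $J$ are small enough in terms of $d$, the phases can be chosen so that $\operatorname{dist}(x(t),G)\ge1/2$ for all $t$.*

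*Proof.* Put
$$\ell_p=\log(1/\alpha(s_{p-1}))\ge1,\qquad s_p=s_{p-1}+4k\ell_p,\qquad\beta_p=\ell_pe^{-\ell_p}.$$
Over phase $p$, a slow rate integrates to at most $4k\beta_p$. The fast rate integrates to at least $2k\ell_p\ge\log(2/\beta_p^k)$.

When $T_j=s_p$, we may therefore take $\eta_j=\beta_p^k$ and $\sigma_j=4k\sum\beta_{p'}$, the sum being over the phases with $p-2k<p'\le p$. Since $u_{j,k}=2\sigma_j^k$,

$$1-c_j\le C_d\sum_p\beta_p^k.$$

Suppose $p\ge2$ and $\ell_p\le2\ell_{p-1}$. Then phase $p-1$ has length at least $\ell_p$. The integrand of $J$ increases with $\alpha$ on $(0,1/e]$, so it is at least $\beta_p^k/\ell_p$ in that phase. These $p$ thus contribute at most $J$ to the sum.

Along the remaining $p$, the value $\ell_p$ at least doubles each time. Their contribution is at most $\sum_{\nu\ge0}2^\nu\ell_1\exp(-2^\nu\ell_1)$, which tends to zero with $\alpha(0)$. Hence $c_j\ge1/2$ for all $j$.

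On the twisted ring, $\|x(t)\|$ is nonincreasing, so it never falls below $1/2$. On the plain ring, the maximum is nonincreasing and the minimum is nondecreasing. So the former stays at least $1/2$ and the latter at most $-1/2$. □

For constant $\alpha$, a nonlinear $q$ removes the logarithm.

**Lemma 2.3.** *Let $k=d-1$ and let $\alpha$ be a constant, small enough in terms of $d$. On the twisted ring, $q$ and the phases can be chosen so that $\|f(x(t))\|\ge1/(2d)$ for $0\le t\le c_d\alpha^{-k}$.*

*Proof.* Give each phase length $L=C_1\log(1/\alpha)$, with $C_1$ to be chosen. Put

$$\kappa_l=2(4k^2\alpha)^l,\qquad u_l=kL\alpha\,\kappa_{l-1}=\frac{L\kappa_l}{4k},$$

and for $w\ge0$ let

$$q(w)=\min\Big(w,\ \min_{1\le l\le k}\big[\kappa_l+(w-u_l)^+\big]\Big).$$

For a suitable $C_1=C_1(d)$,

$$\int_{\alpha^k}^2\frac{dw}{q(w)}\le\log\frac2{\alpha^k}+\sum_{l=1}^k\Big[\frac{u_l}{\kappa_l}+\log\Big(1+\frac2{\kappa_l}\Big)\Big]\le\frac L4+C_d\log\frac1\alpha\le\frac L2.$$

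So Lemma 2.1 applies with $\eta_j=\alpha^k$ and $\sigma_j=kL\alpha$. From $q(2)\le\kappa_0$ and $q(u_l)\le\kappa_l$ we get $u_{j,l}\le u_l$. Therefore $c_j\ge1-C_d\,jL\alpha^k$.

Since $L=o(\alpha^{-k})$ and the norm is nonincreasing, $\|x(t)\|\ge1/2$ for $t\le c_d\alpha^{-k}$. The relation $x_{j+d}=-x_j$ then forces $|x_{j-1}-x_j|\ge1/d$ for some $j$. Finally, $q(1/d)\ge1/d-\max_lu_l\ge1/(2d)$ for small $\alpha$. □

## 3. Proof of Theorem 1.1

Take the appropriate ring with $q(w)=w$. Condition (2) implies $\delta_n\to0$. For $n\ge n_0$, set $\alpha(t)=\delta_n$ on the interval $[t(n)-t(n_0),\,t(n+1)-t(n_0))$. Choose $n_0$ so large that Lemma 2.2 applies and $\sum_{n\ge n_0}a(n)^2\le1/8$. Let $\lambda(\cdot)$ and $x(\cdot)$ be the resulting rates and solution.

Choose the $Y_n$ independently. For $n\ge n_0$, let $P(Y_n=\{i\})$ be the average of $\lambda_i$ over the interval above. For $n<n_0$, let it be $1/d$. All these probabilities are at least $\delta_n$.

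First start the algorithm at time $n_0$ from $x(0)$. By linearity and independence, $EX(n)$ obeys the recursion (5) with $e=0$. Each step is nonexpansive, so

$$\|EX(n)-x(t(n)-t(n_0))\|\le2\sum_{m\ge n_0}a(m)^2\le1/4.$$

Since $G$ is a subspace, $\operatorname{dist}(\cdot,G)$ is a seminorm. Jensen's inequality gives $E\operatorname{dist}(X(n),G)\ge1/4$. This distance is bounded and nonincreasing along each sample path, so its limit is positive with positive probability.

Each step of (1) is a linear map with determinant $1-a(n)$ or $1$, and hence is invertible. Thus the event that some initial vector is not attracted to $G$ does not depend on the starting time. It is a tail event of positive probability, so it has probability one.

On this event, the initial vectors that are attracted to $G$ form a proper subspace. Fubini's theorem completes the proof. □

## 4. Approximately invariant boxes

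Nested boxes are a standard tool for asynchronous contractions [2]. We use the smallest box around the current point that is invariant up to a given tolerance.

Use signed indices $b\in I\cup(-I)$, with $x_{-i}=-x_i$, and likewise for $F$ and $f$. For rates, put $\Lambda_{-i}=\Lambda_i$. A *box* is a nonempty set $Q=\{y\mid y_b\le M_b\text{ for all }b\}$. For $s\ge0$, let $Q+s$ be the box with bounds $M_b+s$.

Call $Q$ a *$\theta$-trap* if $F(Q)\subset Q+\theta$. The following properties are immediate.

- Balls centred in $G$ are $0$-traps.
- Nonempty intersections of $\theta$-traps are $\theta$-traps.
- If $Q$ is a $\theta$-trap, then $Q+s$ is a $\theta'$-trap for all $s\ge0$ and $\theta'\ge\theta$.
- If $x$ lies in a $\theta$-trap $Q$ and $0\le\Lambda_i\le h\le1$, then $x+\Lambda f(x)\in Q+h\theta$.

In particular, there is a smallest $\theta$-trap $Q(x,\theta)$ containing $x$, and its bounds are $1$-Lipschitz in $x$.

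A *side* $A$ means $I\cup(-I)$ in the general case, and either $I$ or $-I$ in the monotone case. For any side and any $s\ge0$,

$$y_b\le x_b+s\ \ \forall b\in A\quad\Longrightarrow\quad F_b(y)\le F_b(x)+s\ \ \forall b\in A.\tag{6}$$

**Lemma 4.1.** *Fix a side $A$. Let $Q=Q(x,\theta)$ have bounds $M_b$, and put $v_b=M_b-x_b\ge0$ and $R=\max_{b\in A}v_b$.*

(i) *$f_b(x)\le v_b+\theta$ for all $b$.*

(ii) *If $b\in A$ and $v_b>0$, then $f_b(x)\ge v_b-R$.*

(iii) *If $\max_{b\in A}f_b(x)>\theta$, then some $b\in A$ has both $v_b=R$ and $f_b(x)>\theta$.*

*Proof.* Part (i) says that $F(x)\in Q+\theta$.

In (ii) we must have $\max_QF_b=M_b+\theta$, since otherwise $M_b$ could be lowered slightly. By (6), this maximum is at most $F_b(x)+R$.

For (iii), let $s$ be the largest $v_b$ among those $b\in A$ with $f_b(x)>\theta$. Replace $M_b$ by $\min(M_b,x_b+s)$ for every $b\in A$. A bound changes only if $f_b(x)\le\theta$, and then (6) gives $F_b\le x_b+s+\theta$ on the new box. So the new box is a $\theta$-trap containing $x$. Minimality gives $s=R$. □

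We call the least index $b$ as in (iii) the *leader* for $(x,\theta,A)$.

When the tolerance is lowered, the smallest trap may grow. The next lemma will control this growth. It is an analogue of the theorem of Stepanov and Teplitskaya [7] on self-contracted curves, from which we borrow the splitting into subsequences. Their theorem does not apply directly, because our gauge has an unbounded unit ball.

**Lemma 4.2.** *Let $\varphi(y)=\max_by_b$ on $R^D$. Suppose that $y^0,\dots,y^n$ have $\infty$-norm diameter at most $\Delta$ and*

$$\varphi(y^{i'}-y^j)\le\varphi(y^i-y^j)\qquad(i\le i'\le j).\tag{7}$$

*Then $\sum_i\|y^{i+1}-y^i\|\le C_D\Delta$.*

*Proof.* Define the length $\ell=\sum_i\varphi(y^i-y^{i+1})$ and the descents $V_b=\sum_i(y_b^i-y_b^{i+1})^+$. Taking $i'=j$ in (7) shows that the terms of $\ell$ are nonnegative, so $V_b\le\ell$. The total variation of coordinate $b$ is at most $2V_b+\Delta$. It therefore suffices to prove the case $Z=\emptyset$ of

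$$\ell\le C\Big(\Delta+\sum_{b\in Z}V_b\Big),\qquad Z\subset\{1,\dots,D\},$$

where $C$ depends only on $D$ and $|Z|$. We use downward induction on $|Z|$, the case $|Z|=D$ being trivial.

Let $W_i$ be the total descent of the coordinates in $Z$ up to index $i$, and let $W=W_n$. Put

$$H_i=\max_{j\ge i}\,[\varphi(y^i-y^j)-W_j].$$

Then $-W_i\le H_i\le\Delta$, and $H_i$ is nonincreasing by (7).

Give $i$ the colour $0$ if $H_i=-W_i$. For such $i$ we have $\varphi(y^i-y^j)\le W_j-W_i$ for all $j\ge i$. So the subsequence of colour $0$ has length at most $W$.

Otherwise, choose $j\ge i$ and $b$ with $H_i=y^i_b-y^j_b-W_j$, and give $i$ the colour $b$. Here $b\notin Z$, because $y^i_b-y^j_b>W_j-W_i$.

Let $i<i'$ both have colour $b$. Using the index $j$ chosen for $i'$ in the definition of $H_i$ gives

$$y_b^i-y_b^{i'}\le H_i-H_{i'}.$$

So coordinate $b$ has descent at most $\Delta+W$ along the subsequence of colour $b$. This subsequence satisfies (7), and its descents over $Z$ total at most $W$. The induction hypothesis for $Z\cup\{b\}$ bounds its length by $2C(\Delta+W)$.

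Finally, if $i$ is the previous index with the same colour as $j$, then $\varphi(y^{j-1}-y^j)\le\varphi(y^i-y^j)$ by (7). At most $D+1$ indices have no such predecessor. Hence
$$\ell\le(D+1)\Delta+W+2DC(\Delta+W).\qquad\square$$

Now consider a sequence that stays within distance $\rho$ of a point of $G$ and satisfies

$$x^{m+1}=x^m+\Lambda^mf(x^m)+e^m,\qquad0\le\Lambda_i^m\le h_m\le\frac{\varepsilon}{4\rho},\tag{8}$$

where $0<\varepsilon\le\rho$ and each $\Lambda^m$ is diagonal.

**Lemma 4.3.** *Fix a side $A$ and tolerances $\varepsilon/4\ge\theta_0\ge\theta_1\ge\dots>0$. Suppose that $\max_{b\in A}f_b(x^m)\ge\varepsilon$ for $m<n$. With $b$ the leader for $(x^m,\theta_m,A)$, put*
$$g_m=\min\big(\Lambda^m_bf_b(x^m),\ \theta_m\big).$$
*Then, for a constant $C_0=C_0(d)$,*

$$\sum_{m<n}g_m\le C_0\Big(\rho+\sum_{m<n}(h_m\theta_m+\|e^m\|)\Big).$$

*Proof.* Let $Q^m=Q(x^m,\theta_m)$ have bounds $M^m$, and put $S_m=\sum_{l<m}(h_l\theta_l+\|e^l\|)$. All the $Q^m$ lie in the given ball of radius $\rho$.

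We first bound the variation of $M^m$. Let $i\le i'\le j$ and $s=\max_b(M_b^i-M_b^j)^+$. Then $x^i\in Q^j+s$. Every enlargement of $Q^j$ is a $\theta_l$-trap for $l\le j$. Applying (8) step by step gives
$$x^{i'}\in Q^j+(s+S_{i'}-S_i).$$
By minimality, this box contains $Q^{i'}$. Thus

$$\max_b(M_b^{i'}-M_b^j)^+-S_{i'}\le\max_b(M_b^i-M_b^j)^+-S_i.$$

This is (7) for the vectors $y^m=((M^m_b-S_m)_b,\,-S_m)\in R^{2d+1}$, whose diameter is at most $2\rho+S_n$. Lemma 4.2 yields

$$\sum_{m<n}\|M^{m+1}-M^m\|\le C_d(\rho+S_n).\tag{9}$$

Next define

$$\Psi(v,\theta)=\sum_{b\in A}w_b,\qquad w_b=\max(v_b,\,R-\theta),\qquad R=\max_{b\in A}v_b.$$

This function is $2d$-Lipschitz in each argument. At $v^m_b=M^m_b-x^m_b$ it takes values in $[0,4d\rho]$.

Fix $m<n$, drop it from the notation, and let $v_b'=v_b-\Lambda_bf_b(x)$ for $b\in A$. If $v_b>0$, Lemma 4.1(ii) gives

$$v'_b\le(1-\Lambda_b)v_b+\Lambda_bR\le\min(R,\ w_b+h\theta).$$

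If $v_b=0$, then $v_b'\le2\rho h\le\varepsilon/2\le R-\theta$, since $R\ge\varepsilon-\theta$ by Lemma 4.1(i).

So passing from $v$ to $v'$ does not increase $R$, and it increases each $w_b$ by at most $h\theta$. The leader's term falls from $R$ to at most $R-g$. Therefore

$$\Psi(v',\theta)\le\Psi(v,\theta)+2dh\theta-g.$$

On $A$, the vector $v^{m+1}$ differs from $v'$ by at most $\|M^{m+1}-M^m\|+\|e^m\|$. The tolerances have total variation at most $\rho$. Summing over $m$ and using (9) proves the lemma. □

## 5. Proofs of Theorems 1.2 and 1.3

Lemma 4.3 is useful when the leader moves much faster than the tolerance. The next lemma shows that one of a short list of tolerances always has this property. This is where the exponent $k$ enters.

Put $K=4dC_0+1$, $B=dK$ and

$$\theta^{j,l}(\alpha)=\frac\varepsilon4\,\alpha^jB^{-2j-l},\qquad0\le j\le k,\quad l\in\{0,1\}.$$

**Lemma 5.1.** *Let $0<\alpha\le1$, let $\pi_i=\pi_{-i}\ge\alpha$ for $i\in I$, and suppose $\max_i\pi_i\ge1/d$. For every $x$ there are a side $A$ and a tolerance $\theta=\theta^{j,l}(\alpha)$ such that*

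$$b\in A,\ f_b(x)>\theta\quad\Longrightarrow\quad\pi_bf_b(x)\ge K\theta.$$

*Proof.* Fix $i$ with $\pi_i\ge1/d$. There is a side containing at most $k$ indices $b\ne\pm i$ with $f_b(x)>0$. In the general case this is clear. In the monotone case, take the less frequent sign among the other $d-1$ components of $f(x)$.

An index $b$ violates the implication only if $f_b(x)>0$ and $\theta$ lies in the open interval $(\pi_bf_b(x)/K,\ f_b(x))$. The ratio of its endpoints is $K/\pi_b\le B/\alpha$. Tolerances with different $j$ have ratio at least $B/\alpha$. So each index affects at most one of the $k+1$ pairs $\{\theta^{j,0},\theta^{j,1}\}$, and some pair is unaffected by the indices $b\ne\pm i$.

The interval belonging to $\pm i$, if there is one, has ratio at most $B$. It cannot contain both members of that pair. □

**Lemma 5.2.** *Let (8) hold for a process $x^m$ adapted to $\{\mathcal H_m\}$, with deterministic $h_m>0$. Let $\alpha_m\in(0,1]$ be deterministic and nonincreasing, and suppose that*

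$$\sum_{i\in I}\Lambda^m_i\ge h_m,\qquad E[\Lambda^m_i\mid\mathcal H_m]\ge h_m\alpha_m\quad(i\in I).$$

*Let $\zeta$ be the first $m$ at which $\max_{b\in A}f_b(x^m)<\varepsilon$ for some side $A$. Then for every $n$,*

$$E\sum_{m<n\wedge\zeta}h_m\alpha_m^k\le\frac{C_d}\varepsilon\Big(\rho+\sum_{m<n}E\|e^m\|\Big)+C_d\sum_{m<n}h_m^2.$$

*Proof.* There are at most $4d$ triples $(A,j,l)$. For each of them, Lemma 4.3 with $\theta_m=\theta^{j,l}(\alpha_m)$ bounds all partial sums of $g_m-C_0h_m\theta_m$ up to time $\zeta$. The weights $\alpha_m^k/\theta_m$ are nonincreasing and at most $C_d/\varepsilon$.

Let $\Gamma_m$ be the sum of $\alpha_m^kg_m/\theta_m$ over all triples. Summation by parts gives

$$\sum_{m<n\wedge\zeta}\Gamma_m\le(K-1)\sum_{m<n\wedge\zeta}h_m\alpha_m^k+\frac{C_d}{\varepsilon}\Big(\rho+\sum_{m<n}\|e^m\|\Big).\tag{10}$$

On $\{m<\zeta\}$, apply Lemma 5.1 to $x^m$ with $\pi_i=E[\Lambda_i^m\mid\mathcal H_m]/h_m$. Let $b$ be the leader for the resulting triple. By concavity,
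$$g_m\ge(\Lambda^m_b/h_m)\min(h_mf_b(x^m),\theta_m).$$
Since $f_b(x^m)>\theta_m$, it follows that $E[g_m\mid\mathcal H_m]\ge\theta_m\min(Kh_m,\alpha_m)$. The other triples contribute nonnegative terms, so

$$E[\Gamma_m\mid\mathcal H_m]\ge\alpha_m^k\min(Kh_m,\alpha_m)\ge Kh_m\alpha_m^k-K^2h_m^2.$$

The last inequality holds because its right side is negative when $\alpha_m<Kh_m$. Taking expectations in (10) completes the proof. □

*Proof of Theorem 1.2.* The iterates stay in a ball of some radius $\rho\ge1$ centred in $G$. Hence
$$\|X(n)-X(n')\|\le2\rho\min(1,|t(n)-t(n')|).$$
With $\Pi_n=\operatorname{diag}(1\{i\in Y_n\})$, assumption (B2) gives

$$X(n+1)=X(n)+a(n)\Pi_nf(X(n))+\xi_n,\qquad\sum_nE\|\xi_n\|<\infty.\tag{11}$$

Group the steps into blocks $mN\le n<(m+1)N$. Put $x^m=X(mN)$ and $\mathcal H_m=\mathcal F_{mN}$. With sums taken over the block, put $h_m=\sum a(n)$ and $\Lambda^m=\sum a(n)\Pi_n$.

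Given $\varepsilon\in(0,1]$, the relation (8) holds for large $m$, with $\|e^m\|\le4\rho h_m^2+\sum\|\xi_n\|$. For large $m$, each stepsize in the block is also at least $h_m/(2N)$. By (B1), Lemma 5.2 applies from any sufficiently late block, with $\alpha_m=\delta_{mN}/(2N)$.

The right side in that lemma is bounded in $n$, whereas $\sum h_m\alpha_m^k=\infty$ by (3). Hence $\zeta<\infty$ a.s. Let $\varepsilon\to0$ along a sequence, with starting blocks tending to infinity. Almost surely, we obtain a side $A$ and a subsequence $X(n_\nu)\to y$ with $f_b(y)\le0$ for all $b\in A$.

Let $X^\nu$ be the undelayed iteration with the same selections, started from $y$ at time $n_\nu$. By (11) and nonexpansivity,

$$\sup_{n\ge n_\nu}\|X(n)-X^\nu(n)\|\le\|X(n_\nu)-y\|+\sum_{n\ge n_\nu}\|\xi_n\|\to0.\tag{12}$$

In the general case $y\in G$ and $X^\nu\equiv y$, so we are done.

In the monotone case, suppose that $F(y)\le y$; the other side is symmetric. If $F(x)\le x$ and $x'=x+a(n)\Pi_nf(x)$, then $F(x')\le F(x)\le x'\le x$. So each $X^\nu$ is nonincreasing and bounded, and therefore converges. By (12), $X(n)$ is Cauchy.

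Since $\sum h_m\alpha_m=\infty$, the conditional Borel–Cantelli lemma gives $\sum_m\Lambda_i^m=\infty$ a.s. for each $i$. If $f_i$ were nonzero at the limit, (11) would make $X_i(n)$ unbounded. Hence the limit lies in $G$. □

*Proof of Theorem 1.3.* Suppose that $\|f(x(t))\|>\varepsilon$ on $[0,T]$. For large $n$, apply Lemma 5.2 in the general case to $x^m=x(mT/n)$, with $\rho=1$ and $\alpha_m=\alpha$. By (5),

$$T\alpha^{d-1}\le\frac{C_d}\varepsilon\Big(1+\frac{2T^2}n\Big)+\frac{C_dT^2}n.$$

Letting $n\to\infty$ gives the upper bound.

For the lower bound with $\alpha$ small, replace $f$ in Lemma 2.3 by $4d\varepsilon f$. This preserves nonexpansivity and only rescales time. The new residual is at least $2\varepsilon$ until time $c_d\alpha^{-(d-1)}/(4d\varepsilon)$.

For the remaining $\alpha$, which are bounded below in terms of $d$, take $f(x)=-2\varepsilon x$, $\lambda_i=1/d$ and $\|x(0)\|=1$. The residual then exceeds $\varepsilon$ until time $d\log2/(2\varepsilon)$. □

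## 6. Examples

Here "guaranteed" means that (1) converges a.s. to a fixed point for every map of the case considered, every initial vector, and all selections and delays satisfying (B1) and (B2).

(i) *Harmonic stepsize.* Let $a(n)=(n+2)^{-1}$, the example in [3], and let $\delta_n=d^{-1}(\log(n+3))^{-\beta}$ with $\beta\ge0$. Convergence is guaranteed if and only if $\beta\le1/k$. In particular, no polynomial decay of $\delta_n$ is safe.

(ii) *Polynomial stepsize.* Let $a(n)=(n+2)^{-\gamma}$ with $1/2<\gamma<1$, and let $\delta_n=d^{-1}(n+1)^{-\beta}$ with $\beta\ge0$. Convergence is guaranteed if and only if $\gamma+k\beta\le1$.

(iii) *Dynamic programming.* The shortest path and Markov decision operators of [3, §4] preserve order. So for $d\ge3$, when they have a fixed point, the smaller exponent $\lfloor(d-1)/2\rfloor$ suffices. The plain ring is itself the undiscounted dynamic programming operator of a deterministic chain with zero costs.

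(iv) *Linear equations.* With $q(w)=w$, the twisted ring is the Jacobi map of a nonsingular, weakly diagonally dominant system. For $d\ge3$, take $\beta=1$ in (i). Then every component a.s. receives infinite total stepsize, there are no delays, and the solution is unique. Nevertheless, with the selections of Theorem 1.1, the algorithm a.s. fails from almost every initial vector.
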